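\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\CI}{\mathsf{C}_I}
\newcommand{\Z}{\mathbb{Z}}

\title{Why Can't Graph Neural Networks Count Induced Substructures?\\ A Parity Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting substructures is a standard test of the expressive power of graph neural networks. Its basic negative result, due to Chen, Chen, Villar and Bruna, says that the $2$-Weisfeiler-Lehman test ($2$-WL), Message Passing Neural Networks (MPNNs) and $2$-Invariant Graph Networks ($2$-IGNs) all fail to count the induced copies of each connected attributed pattern on at least three nodes. We give a short proof from the definitions. We double every node of the pattern and toggle adjacency along either two short cycles or one long cycle. A parity argument separates the two counts, and one induction shows that none of the three models separates the two graphs. The proof has no cases according to the pattern, needs no theorem comparing the models, and does not use connectivity. The same idea gives a direct proof of the theorem of Lanzinger and Barcel\'o that $k$-WL cannot count induced patterns on more than $k$ nodes.
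\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are widely applied to molecules and social networks, where small patterns such as rings and triangles carry much of the signal. One way to measure their power is to compare them with the Weisfeiler-Lehman (WL) isomorphism tests \cite{xu,morris}. Another, proposed by Chen et al.~\cite{chen}, is to ask which patterns they can count. The main theorem of that work (Theorem~3.3, with Corollaries~3.4 and~4.4) rules out induced counting of all connected patterns on three or more nodes, for $2$-WL, MPNNs and $2$-IGNs.

The original proof rewires two copies of the pattern, in one way for cliques and in another for non-cliques, and uses connectivity to compare the counts. Most of its length goes into indistinguishability. For $2$-WL this is an induction with eight cases. MPNNs take a second induction. For $2$-IGNs there is a choice between another eight-case induction and a general comparison with $2$-WL, which Geerts \cite{geerts} later extended to all orders. One can shorten the first induction by recognizing the graphs as double covers, which color refinement cannot separate (\cite{angluin}; see also \cite[Lemma~2.7]{arvind} and \cite{bamberger}). That route still needs the case distinction for cliques, a passage from color refinement to $2$-WL on attributed graphs, and a passage from $2$-WL to $2$-IGNs.

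Meanwhile, Lanzinger and Barcel\'o \cite{lb} determined the induced patterns that $k$-WL can count, for every $k$ and without assuming connectivity. Their proof expands the count into homomorphism counts and uses labeled versions of theorems of Dvo\v{r}\'ak, Roberson, Neuen and Seppelt.

In this work we use a different pair of graphs, for which everything can be checked directly. Our contributions are:
\begin{enumerate}
\item We give one construction for all patterns, whether complete, connected or neither. Its counts differ because toggling an odd number of pairs changes the number of edges (Lemma~\ref{lem.count}).
\item We prove indistinguishability for the three models at once, by an induction without cases (Lemmas~\ref{lem.models} and~\ref{lem.blind}). Together with the first item, this proves the main theorem of \cite{chen} with counterexamples of the same size and without the connectivity hypothesis.
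\item As a supplement, we show that the same parity argument gives the negative result of \cite{lb} on induced patterns for every $k$, with explicit graphs and no homomorphism counts (Theorem~\ref{thm.k}).
\end{enumerate}

Our proofs use no cited result, but several of their ideas are inherited. Moving a twist along a cycle is the simplest instance of the construction of Cai, F\"urer and Immerman (CFI) \cite{cfi}, and it appears for path patterns in \cite[Appendix~H]{chen}. Curticapean \cite{curticapean} uses differences of CFI graphs to cancel unwanted terms in pattern counts. Toggling edges between the parts of a blow-up is folklore in hardness reductions, and our parity step is a counterpart of the nonvanishing of an alternating enumerator (see \cite{cn}). Lemma~\ref{lem.blind} is the covering argument, carried out on pairs of nodes. The description of equivariant layers that we rederive is due to Maron et al.~\cite{maron}, and treating architectures through a common syntax follows Geerts and Reutter \cite{gr}. What we add is the use of twisted cycles as a \emph{toggling mask} on an arbitrary pattern, and the short proof that results.

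\section{Framework}

\subsection{Attributed graphs, arrays and counting}

Graphs are finite, simple and undirected, with node features $x_u$ and edge features $e_{uv}$. An \emph{array} on a set $V$ is a function on $V\times V$ with arbitrary values. We identify a graph $G$ with the array in which $G_{uu}=x_u$, $G_{uv}=e_{uv}$ on edges, and $G_{uv}=\bot$ elsewhere, where $\bot$ is a new symbol. Isomorphisms preserve this array. We write $[m]=\{1,\dots,m\}$, $\delta_{uv}$ for the Kronecker delta, and $\ms{\cdots}$ for a multiset.

Fix an edge feature $y_0$. To \emph{toggle} a pair of distinct nodes is to delete its edge if it has one, and otherwise to add an edge with feature $y_0$. In symbols, $\overline{y}=\bot$ for every edge feature $y$, and $\overline{\bot}=y_0$. Unattributed graphs are the case where only one node feature and one edge feature exist.

A \emph{copy} of a pattern $P$ in $G$ is a set of nodes that induces a graph isomorphic to $P$. The \emph{induced-subgraph-count} $\CI(G;P)$ is the number of copies. As in \cite{chen}, a test or a family of functions \emph{can count} $P$ if it distinguishes every two graphs on which $\CI(\,\cdot\,;P)$ differs.

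\subsection{Weisfeiler-Lehman tests, MPNNs and $2$-IGNs}

We follow the conventions of \cite{chen}. The \emph{$k$-WL test} first colors each $s\in V^k$ by its isomorphism type, $c^{(0)}(s)=(\delta_{s_ps_q},G_{s_ps_q})_{p,q\in[k]}$. Up to an injective renaming of colors, it then computes
\[
c^{(t+1)}(s)=\Big(c^{(t)}(s),\ \big(\ms{c^{(t)}(s[p\leftarrow v]):v\in V}\big)_{p\in[k]}\Big),
\]
where $s[p\leftarrow v]$ is $s$ with its $p$th entry replaced by $v$. It distinguishes two graphs if their multisets of colors differ for some $t$.

An \emph{MPNN} starts from $h_v^{(0)}=x_v$, computes
\[
h_v^{(t+1)}=U_t\Big(h_v^{(t)},\ \sum_{w\in\mathcal N(v)}M_t\big(h_v^{(t)},h_w^{(t)},e_{vw}\big)\Big)
\]
for finitely many steps, and returns a function of the multiset of final states. Here $\mathcal N(v)$ is the set of neighbors of $v$, and $U_t,M_t$ are arbitrary.

A \emph{$2$-IGN} starts from a vector-valued array whose $(u,v)$ entry encodes features and adjacency, and is thus a function of $(\delta_{uv},G_{uv})$. It alternates permutation-equivariant affine layers with entrywise activations, and ends with a permutation-invariant affine layer and a multi-layer perceptron.

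\section{Substructure counting by $2$-WL, MPNNs and $2$-IGNs}

\begin{theorem}\label{thm.main}
For every attributed pattern $P$ on $m\ge3$ nodes, there are graphs $G^{[0]},G^{[1]}$ on $2m$ nodes with different induced-subgraph-counts of $P$ that are distinguished neither by $2$-WL, nor by any MPNN, nor by any $2$-IGN. Hence none of these can count $P$.
\end{theorem}

The theorem is the conjunction of the three lemmas below, which are proved in Appendices~\ref{app.count}--\ref{app.blind}.

\subsection{Two graphs with different counts}

Let $P$ have node set $[m]$. Call $i$ and $j$ \emph{consecutive} if $j\equiv i\pm1\pmod m$, whether or not they are adjacent in $P$. Let $V=[m]\times\Z_2$, and call $V_i=\{i\}\times\Z_2$ the $i$th \emph{fiber}. For $\sigma\in\Z_2$, define the \emph{type} of a pair of nodes by
\[
\tau_\sigma\big((i,a),(j,b)\big)=
\begin{cases}
(i,\,j,\,a+b+\sigma)&\text{if }\{i,j\}=\{1,m\},\\
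(i,\,j,\,a+b)&\text{otherwise.}
\end{cases}
\]
Our graphs are $G^{[\sigma]}=F_P\circ\tau_\sigma$, where
\[
F_P(i,j,c)=
\begin{cases}
\bot&\text{if $c=1$ and $i=j$},\\
\overline{P_{ij}}&\text{if $c=1$ and $i,j$ are consecutive},\\
P_{ij}&\text{otherwise.}
\end{cases}
\]
Thus each node of $P$ is replaced by two non-adjacent twins, and a perfect matching is toggled between every two consecutive fibers. These matchings form two $m$-cycles in one graph and a $2m$-cycle in the other. If $P$ is a triangle, then $G^{[0]}$ is two triangles and $G^{[1]}$ is a hexagon. If $P$ is a path on three nodes, it is the other way around.

\begin{lemma}\label{lem.count}
$\CI(G^{[0]};P)>\CI(G^{[1]};P)$.
\end{lemma}

Deleting any fiber cuts the cycles open and makes the graphs isomorphic, so only copies with one node in each fiber matter. Such copies exist in $G^{[0]}$, and parity forbids them in $G^{[1]}$.

\subsection{One induction for the three models}

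All three models aggregate the rows and columns of an array as multisets. We need nothing else about them.

\begin{definition}
For an array $X$ on $V$, let
\[
r_X(u)=\ms{(\delta_{uw},X_{uw},X_{wu}):w\in V},\qquad R_X=\ms{r_X(u):u\in V}.
\]
A \emph{row model} applies to its input array finitely many \emph{updates} of the form
\begin{equation}\label{eq.update}
X^+_{uv}=\varphi\big(\delta_{uv},X_{uv},X_{vu},\ r_X(u),\ r_X(v),\ R_X\big),
\end{equation}
each with its own arbitrary function $\varphi$, and returns a function of the final $R_X$.
\end{definition}

\begin{lemma}\label{lem.models}
On graphs with a given number of nodes, the multiset of $2$-WL colors at any given iteration, every MPNN and every $2$-IGN are computed by row models.
\end{lemma}

\begin{lemma}\label{lem.blind}
For any function $F$ on types, every row model has the same output on $F\circ\tau_0$ and $F\circ\tau_1$.
\end{lemma}

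The reason is that a node of $V_i$ sees each type $(i,j,c)$ exactly once, whatever $\sigma$ is.

\section{Substructure counting by $k$-WL}

The parity argument does not depend on the mask being made of cycles. If we take as masks the two CFI graphs over the complete graph on $[m]$, we obtain the following statement, which is not needed for Theorem~\ref{thm.main}.

\begin{theorem}\label{thm.k}
For every attributed pattern $P$ on $m>k\ge2$ nodes, there are two graphs on $m2^{m-2}$ nodes with different induced-subgraph-counts of $P$ that $k$-WL does not distinguish.
\end{theorem}

Appendix~\ref{app.k} contains the proof. The conclusion that $k$-WL cannot count $P$ is due to \cite{lb}, who index the tests by $k-1$. It strengthens the bound for paths in \cite[Theorem~3.9]{chen}, and it is sharp by \cite[Theorem~3.7]{chen}.

\section{Conclusions}

The failure of $2$-WL, MPNNs and $2$-IGNs to count induced patterns comes down to two facts: a twist does not change the multiset in any row, and an odd number of toggles changes the number of edges. Neither fact involves the structure of the pattern. One limitation is that both of our graphs may contain the pattern, whereas for connected patterns one graph of the pair in \cite{chen} contains no copy. Those pairs also have the form $F\circ\tau_0$, $F\circ\tau_1$, once the rewired nodes are numbered $1$ and $m$, so Lemmas~\ref{lem.models} and~\ref{lem.blind} apply to them as well.

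\appendix

\section{Proof of Lemma~\ref{lem.count} (the counts differ)}\label{app.count}

\begin{proof}
We group the copies of $P$ by their \emph{support}, the set of $i$ such that they meet $V_i$.

Consider a support that omits some $z$. Swapping the twins in $V_1,\dots,V_{z-1}$ is an isomorphism from $G^{[0]}-V_z$ to $G^{[1]}-V_z$. Indeed, among the remaining pairs of consecutive fibers it changes $a+b$ exactly for $\{1,m\}$, and all other entries are insensitive to swaps and to $\sigma$. So the two graphs have equally many copies with this support.

A copy with full support has the form $\{(i,a_i):i\in[m]\}$. In $G^{[\sigma]}$, such a set induces $P$ with some of the pairs $\{1,2\},\dots,\{m-1,m\},\{m,1\}$ toggled. These pairs are distinct as $m\ge3$, and modulo $2$ the number of toggled ones is
\[
(a_1+a_2)+\dots+(a_{m-1}+a_m)+(a_m+a_1+\sigma)=\sigma .
\]
Each toggle changes the number of edges by one, so $G^{[1]}$ has no such copy. In $G^{[0]}$, taking all $a_i=0$ gives one.
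\end{proof}

\section{Proof of Lemma~\ref{lem.models} (the three models are row models)}\label{app.models}

\begin{proof}
Note that $r_X(u)$ determines $X_{uu}$ and the multisets in row $u$ and column $u$. Hence $R_X$ determines the multiset of diagonal entries and the multiset of all entries.

\emph{$2$-WL.} The initial color of $(u,v)$ is a function of $\delta_{uv},G_{uv},G_{vu},G_{uu},G_{vv}$. Each iteration reads the entry $(u,v)$ and the multisets in row $u$ and column $v$. Both steps are updates.

\emph{MPNNs.} Maintain $X_{uv}=(G_{uv},h^{(t)}_v)$, which for $t=0$ is an update of $G$. From $r_X(v)$ we read $h^{(t)}_v$ and $\ms{(G_{vw},h^{(t)}_w):w\ne v}$, and these determine $h^{(t+1)}_v$. The output is a function of the multiset of diagonal entries.

\emph{$2$-IGNs.} The input encoding and the activations are updates. Write an affine layer as $X^+_{uv}=\sum_{p,q}T_{uvpq}X_{pq}+Y_{uv}$, with matrices $T_{uvpq}$ and vectors $Y_{uv}$. By equivariance, $T$ and $Y$ depend only on which of their indices are equal. So $Y_{uv}$ is a function of $\delta_{uv}$, and $T_{uvpq}$ is a polynomial, with matrix coefficients, in the Kronecker deltas of $u,v,p,q$. Summing $X_{pq}$ against a monomial gives, up to a factor $\delta_{uv}$, an entry with both indices in $\{u,v\}$, a row or column sum at $u$ or $v$, the trace, or the sum of all entries. Each is determined by the arguments in \eqref{eq.update}. Likewise, the coefficient of $X_{pq}$ in an invariant layer depends only on $\delta_{pq}$, so that layer reads only the trace and the sum of all entries.
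\end{proof}

\section{Proof of Lemma~\ref{lem.blind} (row models do not see the twist)}\label{app.blind}

\begin{proof}
Let $X=F\circ\tau_\sigma$. If $(u,v)$ has type $(i,j,c)$, then
\[
(\delta_{uv},X_{uv},X_{vu})=\big(\delta_{ij}\delta_{c0},\,F(i,j,c),\,F(j,i,c)\big).
\]
For fixed $u\in V_i$, each $(j,c)\in[m]\times\Z_2$ arises from exactly one $v$. So $r_X(u)$ depends only on $F$ and $i$, and $R_X$ depends only on $F$. Every argument in \eqref{eq.update} is therefore determined by $F$ and the type of $(u,v)$. That is, $X^+=F^+\circ\tau_\sigma$ with $F^+$ independent of $\sigma$. By induction the final array has this form too, so the final $R_X$ is independent of $\sigma$.
\end{proof}

This completes the proof of Theorem~\ref{thm.main}.

\section{Proof of Theorem~\ref{thm.k} (the extension to $k$-WL)}\label{app.k}

\begin{proof}
We use the CFI gadgets in the form described in \cite[Section~8.1]{lps}. The fibers are now
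\[
V_i=\Big\{(i,a):a\in\Z_2^m,\ a_i=0,\ \textstyle\sum_ja_j=0\Big\},\qquad i\in[m].
\]
Let $\sigma$ assign a bit $\sigma_{ij}$ to each unordered pair of distinct elements of $[m]$. In the graph $H_\sigma$, the nodes of $V_i$ have feature $P_{ii}$ and are mutually non-adjacent. For $i\neq j$, the entry at $((i,a),(j,b))$ is $P_{ij}$, toggled if $a_j+b_i+\sigma_{ij}=1$. We compare $H_0$ with $H_\varepsilon$, where $\varepsilon$ is $1$ only on $\{1,2\}$.

\emph{Shifts.} Let $(j,d)\in V_j$. Adding $d$ to all vectors in $V_j$, and fixing all other nodes, is an isomorphism from $H_\sigma$ to the graph obtained by adding $d_i$ to $\sigma_{ij}$ for each $i\ne j$. Given $z\ne j$, we may choose the bits $d_i$ with $i\notin\{j,z\}$ freely, since $d_z$ can correct the parity. In particular:
\begin{itemize}
\item[$(*)$] For every $z$, there is an isomorphism preserving each fiber from $H_\varepsilon$ to some $H_\sigma$ with $\sigma$ zero on all pairs that avoid $z$.
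\end{itemize}
For $z\in\{1,2\}$ this is the identity. Otherwise, shift $V_1$ by the vector with ones at $2$ and $z$.

\emph{Counts.} By $(*)$, $H_0$ and $H_\varepsilon$ have equally many copies with each support other than $[m]$. In $H_\sigma$, a set $\{(i,a^i):i\in[m]\}$ induces $P$ with a number of toggles congruent modulo $2$ to
\[
\sum_{i<j}\big(a^i_j+a^j_i+\sigma_{ij}\big)=\sum_{i<j}\sigma_{ij}.
\]
So $H_\varepsilon$ has no copy with full support, while the zero vectors give one in $H_0$.

\emph{Colors.} Let $c^{(t)}_\sigma$ be the $k$-WL coloring of $H_\sigma$. We claim that $c^{(t)}_\sigma(s)=c^{(t)}_{\sigma'}(s)$ whenever $\sigma$ and $\sigma'$ agree on all pairs inside the support of $s$. This is clear for $t=0$. For the step from $t$ to $t+1$, fix a position $p$, and let $U$ be the support of the other $k-1$ entries of $s$. It suffices to show, for each $j$, that
\[
\ms{c^{(t)}_\sigma(s[p\leftarrow v]):v\in V_j}=\ms{c^{(t)}_{\sigma'}(s[p\leftarrow v]):v\in V_j}.
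\]
For $j\in U$ this is the inductive hypothesis. For $j\notin U$, choose $z\notin U\cup\{j\}$, which is possible as $k<m$, and shift $V_j$ so that $\sigma$ comes to agree with $\sigma'$ inside $U\cup\{j\}$. The shift is an isomorphism that permutes $V_j$ and fixes the other $k-1$ entries, so it leaves the left multiset unchanged. The inductive hypothesis now applies, and the claim follows.

Finally, the support of a $k$-tuple always omits some $z$. By $(*)$ and the claim, the tuples with any given support have the same multiset of colors in $H_\varepsilon$ as in $H_0$, at every iteration.
\end{proof}

\end{document}
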